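\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\ran{ran}
\DeclareMathOperator\spa{span}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Cones generated by rank 1 operators and sums of squares in $L^2$ spaces of analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be an infinite-dimensional real Hilbert space of analytic functions on a connected manifold $M$, with an $L^2$ norm and with continuous nonzero point evaluations. The dual of its cone of sums of squares is a linear section $K$ of the cone of positive semi-definite operators. We determine when $K$ is generated by the point evaluations, together with rank 1 operators on a finite-dimensional subspace. This happens if and only if the evaluations sweep out, up to a finite-dimensional subspace, the real deficiency spaces of a regular symmetric operator of finite index. Every nonnegative trace class sum of products of functions in $H$ is then a sum of $\dim M+1$ squares. Under a Choquet type condition at infinity, these are the only spaces in which all such nonnegative functions are sums of squares. This extends the classifications of Hilbert and of Blekherman, Smith and Velasco to infinite dimension. If any three point evaluations are linearly independent, then the spaces obtained are exactly the de Branges spaces, up to a weight and a change of variable. The proofs rest on a structure theorem for rank one generated cones which contain an invertible operator and whose rank 1 elements form an irreducible set of finite dimension.
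\end{abstract}

\section{Introduction}

Let $H$ be a separable real Hilbert space of infinite dimension, ${\cal S}$ the space of bounded self-adjoint operators on $H$, and ${\cal S}_+$ the cone of positive semi-definite ones. The space ${\cal S}$ is the dual of the space ${\cal T}$ of self-adjoint trace class operators. By a {\it spectrahedral cone} we mean a cone $K=L\cap{\cal S}_+$, where $L\subset{\cal S}$ is a weak$^*$ closed subspace. Write $xx^T$ for the operator $f\mapsto\ip{x}{f}x$, and put
\[ X(K)=\{x\in H \,|\, xx^T\in K\}. \]
We study the cones which satisfy the following condition.

\begin{property} \label{ROG}
For every $Y\in K$ there is a positive Borel measure $\nu$ on $X(K)$ such that $\ip{Yf}{g}=\int\ip{x}{f}\ip{x}{g}\,d\nu(x)$ for all $f,g\in H$.
\end{property}

Following Hildebrand \cite{Hil}, we call these cones {\it rank 1 generated} (ROG). For matrices the integral can be replaced by a finite sum, which gives his definition. The ROG cones of matrices were classified by Blekherman, Sinn and Velasco \cite{BSiV}. Their answer is in terms of the degree and the free resolution of a projective variety, and neither notion is available in a Hilbert space.

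\subsection{Motivation}

One of the purposes of \cite{Hil} was to understand the squared functional systems \cite{Nes} in which every nonnegative function is a sum of squares. Several of the best known systems of this kind have infinite dimension. We first set up the question for them and then describe our answer.

\bigskip

{\bf Squared functional systems.} Let $M$ be a connected, second countable, real-analytic manifold.

\begin{definition}
An {\it analytic system} on $M$ is an infinite-dimensional Hilbert space $H$ of real-analytic functions $M\to\R$, in which the point evaluations are continuous and nonzero, and whose norm is given by $\|f\|^2=\int f^2\,d\mu$ for some positive Borel measure $\mu$ on $M$.
\end{definition}

Write $f(p)=\ip{f}{k_p}$. The map $k:M\to H$ is analytic\footnote{In a chart at $p_0$, the closed sets $\{f \,|\, |\partial^\alpha f(p)|\le j^{|\alpha|+1}\alpha!\ \ \forall\alpha,\ \forall\,|p-p_0|\le 1/j\}$ cover $H$. By Baire's theorem the derivatives of $k$ obey a bound of the same form.}, and its values span a dense subspace. For $Q\in{\cal T}$ put $q_Q(p)=\ip{Qk_p}{k_p}$. These functions form the space $V$ of all sums $\sum f_ig_i$ with $f_i,g_i\in H$ and $\sum\|f_i\|\|g_i\|<\infty$. Let $P\subset V$ be the cone of nonnegative functions, and let $\Sigma=\{q_Q \,|\, Q\succeq0\}$ be the cone of sums of squares. The dual of $\Sigma$ is the spectrahedral cone
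\[ K=\{Y\in{\cal S}_+ \,|\, \tr(YQ)=0 \mbox{ whenever } q_Q=0\}. \]
It contains the identity $I$, because $\tr Q=\int q_Q\,d\mu$. The set $X(K)$ contains the set $\R k(M)$ of multiples of point evaluations.

\begin{definition}
The system has the {\it moment property} if $K$ is ROG and $X(K)\subset\R k(M)\cup W$ for some finite-dimensional subspace $W\subset H$.
\end{definition}

The case $W=0$ says exactly that every $Y\in K$ has a representing measure on $M$, that is, $\ip{Yf}{g}=\int_M fg\,d\nu$. The subspace $W$ allows for mass at infinity, which is needed already for Hankel matrices.

Our main result, Theorem \ref{main}, classifies the analytic systems with the moment property. In each of them, multiplication by some quotient of functions in $H$ defines a regular symmetric operator $S$ of index $r\le\dim M$. Up to a finite-dimensional subspace, $\R k(M)$ is the union of the $r$-dimensional spaces $\ran(S-t)^\perp$, $t\in\R$. The system therefore depends nonlinearly on one variable only. Conversely, every system of this form has the moment property. The same list describes the systems with $P=\Sigma$, provided they are {\it adapted} in the sense of Definition \ref{adapted} (Theorem \ref{sos}).

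\bigskip

{\bf Earlier work.} For polynomials of given degree the cases with $P=\Sigma$ were found by Hilbert \cite{Hilbert}. Blekherman, Smith and Velasco \cite{BSmV} showed that among irreducible projective varieties with dense real points they are the varieties of minimal degree. The reducible case is settled in \cite{BSiV}.

In infinite dimension the known results concern particular spaces. The positive ones include Krein's extension theorem for positive definite functions on an interval \cite{Krein}, Akhiezer's factorization of nonnegative functions of exponential type (see \cite{Boas}), and their versions for de Branges spaces \cite{dB}. For model spaces, the representation of positive forms by measures and the equality $P=\Sigma$ are proved in \cite[Theorem 2.1, Proposition 4.1]{BBK}. Rudin \cite{Rudin} deduced from Hilbert's theorem that Krein's theorem fails for cubes in several variables.

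The sufficiency part of our classification belongs to Krein's theory of symmetric operators, see \cite{ST}, and we reprove what we need. The new part is necessity. The characterizations of de Branges and model spaces in \cite{dB},\cite{BMS},\cite{Martin} assume that one can multiply or divide by a given variable. Here the variable and its multiplication operator are obtained from positivity.

\subsection{Outlook}

Section \ref{sec:prelim} fixes the terminology and quotes the finite-dimensional classification.

In Section \ref{sec:basic} we compress a ROG cone to ROG cones of $n\times n$ matrices. If $X(K)$ has finite dimension, then for a generic scalar product the dimension of the compressions grows only linearly in $n$. This is the central estimate.

In Section \ref{sec:scrolls} we attach a cone and a scroll to a symmetric operator, and show that the cone is ROG for regular operators of finite index.

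Section \ref{sec:structure} contains the structure theorem, which does not use analyticity.

In Section \ref{sec:class} we classify the analytic systems, and specialize the result to de Branges spaces and to band-limited functions.

Open questions are collected in Section \ref{sec:concl}. A lemma on scrolls in projective space is proved in the Appendix.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notations}

A {\it congruence} replaces $K$ by $TKT$, where $T\in{\cal S}_+$ is invertible. It replaces $X(K)$ by $TX(K)$, and it preserves Property \ref{ROG} and the following three notions.

\begin{definition}
A spectrahedral cone $K$ is {\it non-degenerate} if it contains an invertible operator. It is {\it irreducible} if $X(K)$ is not contained in a union of two closed hyperplanes. The set $X(K)$ has {\it essential dimension at most $m$} if there is a finite-dimensional subspace $W$, called {\it exceptional}, such that $X(K)\setminus W$ is covered by countably many Lipschitz images of compact subsets of $\R^m$.
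\end{definition}

The set $X(K)$ is closed. We abbreviate it by $X$ when the cone is clear. We regard $\R\cup\{\infty\}$ as a circle. Real symmetric $n\times n$ matrices form the space ${\cal S}^n$, with positive semi-definite cone ${\cal S}^n_+$.

\subsection{ROG cones of matrices}

The next statement collects the published results on which we rely.

\begin{theorem} \label{finite}
Let $K'\subset{\cal S}^n_+$ be a non-degenerate irreducible ROG cone. Let $Z\subset\C P^{n-1}$ be the Zariski closure of the set of lines in $X(K')$, and let $r=\dim Z$.

(a) $Z$ is an irreducible variety of minimal degree, its real points are the lines in $X(K')$, and $\dim K'=(r+1)n-r(r+1)/2$.

(b) If $n-r\ge5$, then $Z$ is a rational normal scroll, possibly a cone.

(c) A quadratic form which is nonnegative on $X(K')$ agrees there with a sum of $r+1$ squares of linear forms.
\end{theorem}

\begin{proof}
By \cite[Theorems 3.1 and 3.12]{BSiV} and \cite{EGHP}, $Z$ is a linearly joined union of real varieties of minimal degree. If there were several components, then some component $Z'$ and the union $Z''$ of the others would satisfy $Z'\cap Z''=\spa Z'\cap\spa Z''$. Neither of $Z',Z''$ contains the other, so both spans would be proper, contrary to the irreducibility of $K'$. Since $X(K')$ is a real algebraic set, the closure adds no real points. The dimension formula is the vanishing of the quadratic deficiency of $Z$ \cite{BSmV}. Part (b) is the theorem of Del Pezzo and Bertini \cite{EH} in codimension at least 4, and (c) is the main theorem of \cite{BPSV}.
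\end{proof}

\section{Basic properties of ROG cones} \label{sec:basic}

Throughout this section $K=L\cap{\cal S}_+$ is a non-degenerate ROG cone.

\subsection{Bases and compressions}

The first lemma is an analog of the diagonalization lemma in \cite[Section 3.2]{Hil}.

\begin{lemma} \label{basis}
If $I\in K$, then $X$ contains an orthonormal basis of $H$.
\end{lemma}

\begin{proof}
Let $(e_i)$ be a maximal orthonormal family in $X$. Since $L$ is weak$^*$ closed, the projection $R=I-\sum e_ie_i^T$ lies in $K$. A measure $\nu$ representing $R$ satisfies $\int\ip{x}{e_i}^2d\nu=0$ for each of the countably many $i$. If $R\ne0$, then some nonzero $x\in X$ is orthogonal to all $e_i$, contrary to maximality.
\end{proof}

Given such a basis, let $\pi_n$ be the orthogonal projection onto the space $U_n=\spa\{e_1,\dots,e_n\}$. Define the {\it compressions}
\[ L_n=\pi_nL\pi_n\subset{\cal S}^n,\qquad K_n=L_n\cap{\cal S}^n_+. \]
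The cone $K_n$ contains the identity matrix and hence spans $L_n$. The next argument adapts the projection from a point in \cite[Lemma 3.3]{BSiV}.

\begin{lemma} \label{compress}
The cone $K_n$ is ROG, and $X(K_n)$ is the closure of $\pi_nX$.
\end{lemma}

\begin{proof}
Let $C\subset K_n$ be the convex cone generated by the matrices $yy^T$ with $y$ in the closure of $\pi_nX$. It is closed, being generated by a compact set of matrices of trace 1. Let $Y\in L$ be such that $\pi_nY\pi_n$ is positive definite on $U_n$. We have $I-\pi_n\in L$, and a Schur complement shows that $Y+c(I-\pi_n)\in K$ for large $c$. Compressing an integral representation of this operator gives $\pi_nY\pi_n\in C$. Hence $K_n=C$. A rank 1 matrix in $C$ must be one of the generators, which proves the second claim.
\end{proof}

\subsection{Dimension of the compressions}

A curve in $H$ can have a dense projection in $U_n$, so Lemma \ref{compress} alone does not bound the size of $K_n$. We obtain a bound by counting the parameters of orthonormal frames in $X$. For this the frames have to survive small changes of the scalar product. A category argument in the manner of Fort \cite{Fort} shows that they do so generically.

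\begin{theorem} \label{growth}
Let $X$ have essential dimension at most $m$, with exceptional subspace $W$. After a suitable congruence we have $I\in K$, and for every orthonormal basis in $X$ and every $n$,
\[ \dim L_n\le mn+(\dim W)^2. \]
\end{theorem}

\begin{proof}
Restrict the given Lipschitz maps to the preimages of $X$ and to closed rational balls. Cover $X\cap W$ in the same way, using the identity map of $W$. We obtain a countable family of compact subsets of $X$, called {\it pieces}. Every $x\in X$ lies in pieces of arbitrarily small diameter which are Lipschitz images of subsets of $\R^{m(x)}$. Here $m(x)=m$ for $x\notin W$, and $m(x)=\dim W$ for $x\in W$.

The set $K^\circ$ of invertible elements of $K$ is a nonempty open subset of the Banach space $L$. For a finite sequence of pieces put
\[ {\cal A}(C_1,\dots,C_n)=\{Y\in K^\circ \,|\, \exists\, y_i\in C_i:\ \ip{Y^{-1}y_i}{y_j}=\delta_{ij}\ \ \forall\, i,j\le n\}. \]
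By compactness of the pieces this set is closed in $K^\circ$, so its boundary is nowhere dense. There are countably many such sets. By Baire's theorem some $Y_0\in K^\circ$ lies on none of the boundaries. Apply the congruence with $T=Y_0^{-1/2}$ to the cone, to $W$ and to the pieces. Then $I\in K$, and each set ${\cal A}(C_1,\dots,C_n)$ which contains $I$ is a neighbourhood of $I$ in $L$.

Now fix an orthonormal basis $(e_i)$ in $X$ and an integer $n$. Choose a subspace $L'\subset L$ which the compression maps isomorphically onto $L_n$, and a linear projection $\rho:{\cal S}^n\to L_n$. For small $\Delta\in L'$ and $y\in H^n$ define
\[ \Phi(\Delta,y)=\rho\Big(\big[\ip{(I+\Delta)^{-1}y_i}{y_j}-\delta_{ij}\big]_{i,j=1}^n\Big)\in L_n. \]
This map is smooth and vanishes at $(0,e)$, where $e=(e_1,\dots,e_n)$. Its partial derivative in the first argument at this point is the isomorphism $\Delta\mapsto-\pi_n\Delta\pi_n$. By the implicit function theorem, near $(0,e)$ the equation $\Phi=0$ is equivalent to $\Delta=\psi(y)$, with a Lipschitz map $\psi$.

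Choose pieces $C_i\ni e_i$ with $m(e_i)$ parameters, so small that $C_1\times\dots\times C_n$ lies in the domain of $\psi$. Then $I\in{\cal A}(C_1,\dots,C_n)$. Hence for every sufficiently small $\Delta\in L'$ there is $y\in C_1\times\dots\times C_n$ with $\Phi(\Delta,y)=0$. Thus $\psi(C_1\times\dots\times C_n)$ contains a neighbourhood of $0$ in $L'$. Lipschitz maps do not increase Hausdorff dimension, so $\dim L_n\le\sum_{i\le n}m(e_i)$. At most $\dim W$ of the $e_i$ lie in $W$, and the bound follows.
\end{proof}

\section{ROG cones defined by symmetric operators} \label{sec:scrolls}

We now describe the cones which appear in the classification. Let $S$ be a closed operator in $H$ with domain $D$, which need not be dense. Put
\[ N_t=\ran(S-t)^\perp\quad(t\in\R),\qquad N_\infty=D^\perp,\qquad X_S=\bigcup_{t\in\R\cup\{\infty\}}N_t, \]
\[ K_S=\{Y\in{\cal S}_+ \,|\, \ip{YSf}{g}=\ip{Yf}{Sg}\ \ \forall\,f,g\in D\}. \]
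We call $X_S$ the {\it scroll} of $S$ and the spaces $N_t$ its {\it fibres}. We have $xx^T\in K_S$ if and only if the functionals $f\mapsto\ip{x}{f}$ and $f\mapsto\ip{x}{Sf}$ on $D$ are linearly dependent. Hence $X(K_S)=X_S$. The operator $S$ is symmetric if and only if $I\in K_S$. A congruence acts by $TK_ST=K_{T^{-1}ST}$ and takes the fibres to $TN_t$.

\begin{definition}
The operator $S$ is {\it regular} if $S-t$ is bounded below for every $t\in\R$.
\end{definition}

For regular $S$, view $S_t=S-t$ as a bounded operator from $D$, with the graph norm, to $H$. The orthogonal projection onto $N_t$ is
\[ \Pi_t=I-S_t(S_t^*S_t)^{-1}S_t^*, \]
and it depends analytically on $t\in\R$. Therefore $r=\dim N_t$ does not depend on $t\in\R$. We call it the {\it index} of $S$. If $r$ is finite, then
\[ E=\{(t,x) \,|\, t\in\R,\ x\in N_t\} \]
is a manifold of dimension $r+1$, and the unit vectors in the fibres over a compact interval form a compact set.

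\begin{lemma} \label{atoms}
Let $S$ be regular and symmetric, of finite index $r$. Then $\dim N_\infty\le r$, and every invertible $Y\in K_S$ is a strongly convergent sum $\sum x_ix_i^T$ with $x_i\in N_{t_i}$, $t_i\in\R$. For $Y=I$ the $x_i$ can be taken to form an orthonormal basis.
\end{lemma}

\begin{proof}
The bounded operator $S^{-1}$ on $\ran S=N_0^\perp$ is symmetric. Filling in its block matrix, we extend it to some $B_0\in{\cal S}$. Each $B_s=B_0+s\Pi_0$, $s\in\R$, is such an extension. If $B_sv_s=0$ with $v_s\ne0$, then $\Pi_0v_s\ne0$, because $S^{-1}$ is injective. Two such vectors satisfy $(s-s')\ip{\Pi_0v_s}{\Pi_0v_{s'}}=0$. Hence $B_s$ has a kernel for at most $r$ values of $s$. Fix an injective extension $B$. Since $BSf=f$ on $D$, the operator $B$ maps $N_\infty$ into $N_0$, and $\dim N_\infty\le r$.

For $\lambda\ne0$ we have $(B-\lambda)Sf=-\lambda(S-\lambda^{-1})f$. By regularity $B-\lambda$ is bounded below on $\ran S$, which has finite codimension. So $B$ has no nonzero essential spectrum and is compact. Let $(x_i)$ be an orthonormal basis with $Bx_i=\lambda_ix_i$, $\lambda_i\ne0$. Then $\ip{x_i}{f}=\lambda_i\ip{x_i}{Sf}$ on $D$, that is, $x_i\in N_{1/\lambda_i}$. This settles the case $Y=I$. In general, apply this case to the regular symmetric operator $Y^{1/2}SY^{-1/2}$ and multiply the resulting basis by $Y^{1/2}$.
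\end{proof}

\begin{lemma} \label{continuation}
Let $S$ be regular and symmetric, of finite index.

(a) If $Q\in{\cal T}$ satisfies $\ip{Qx}{x}=0$ on a nonempty open subset of $E$, then $\tr(YQ)=0$ for all $Y\in K_S$.

(b) If $\dim W<\infty$, then $\{(t,x)\in E \,|\, x\notin W\}$ is open and dense in $E$.
\end{lemma}

\begin{proof}
For any $Q\in{\cal S}$ the function $(t,v)\mapsto\ip{Q\Pi_tv}{\Pi_tv}$ is analytic on $\R\times H$. So a quadratic form which vanishes on a nonempty open subset of $E$ vanishes on all of $E$. Claim (a) follows by applying Lemma \ref{atoms} to $I$ and to $Y+I$. For (b), take the projection onto $W^\perp$ as $Q$. Its form does not vanish on $E$, because the real fibres contain a basis of $H$.
\end{proof}

\begin{theorem} \label{KS}
If $S$ is regular and symmetric, of finite index, then $K_S$ is ROG.
\end{theorem}

\begin{proof}
Let $Y\in K_S$. For $j\in\mathbb Z$ let $E_j$ be the compact set of unit vectors in the fibres over $[j,j+1]$. For each $l\ge1$ decompose $Y+I/l=\sum x_ix_i^T$ as in Lemma \ref{atoms}. The terms with $t_i\in[j,j+1)$ define the measure $\nu_{l,j}=\sum\|x_i\|^2\delta_{x_i/\|x_i\|}$ on $E_j$. There is an orthogonal projection $\pi$ of finite rank with $\|\pi x\|\ge1/2$ on $E_j$. Hence $\nu_{l,j}(E_j)\le4\tr(\pi(Y+I)\pi)$ for all $l$. Along a subsequence of $l$, the measures $\nu_{l,j}$ converge weakly to a measure $\nu_j$ for each $j$. Put $Y_j=\int xx^Td\nu_j$.

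The operators $R_n=Y-\sum_{|j|\le n}Y_j$ are positive semi-definite and decrease to a limit $R$. If $x\in N_t$ with $|t|\ge n$ and $f\in D$, then $\ip{x}{f}^2\le n^{-2}\ip{x}{Sf}^2$. It follows that $\ip{R_nf}{f}\le n^{-2}\ip{YSf}{Sf}$. Thus $R$ vanishes on $D$, and it is a finite sum of operators $xx^T$ with $x\in N_\infty$. Now $Y=\sum_jY_j+R$ is the required representation.
\end{proof}

\begin{example} \label{models}
Every regular symmetric $S$ of finite index $r$ gives an analytic system. Let $M$ be a connected component of the unit sphere bundle in $E$, and put $k_{(t,x)}=x$. The basis in Lemma \ref{atoms} provides a counting measure $\mu$. For instance, let $S$ be multiplication by $t$ in the space of square integrable functions $F:\R\to\R^r$ with spectrum in $[-1,1]$. Up to a constant factor, the system then consists of the functions $u^TF(t)$ with $|u|=1$. The cone $K_S$ is an analog of the block-Hankel cones in \cite{Hil}.
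\end{example}

\section{Structure of irreducible ROG cones} \label{sec:structure}

We combine Theorems \ref{finite} and \ref{growth}. The compressions turn out to be scrolls with a common ruling, and this ruling defines a symmetric operator.

\begin{theorem} \label{structure}
Let $K$ be a non-degenerate irreducible ROG cone. Let $X$ have essential dimension at most $m$, with exceptional subspace $W$. After a suitable congruence, there are an orthonormal basis $(e_i)$ in $X$, an integer $1\le r\le m-1$, linearly independent vectors $a,b\in H$, and a closed symmetric operator $S$ without eigenvectors, such that the following holds.

(i) $X\subset X_S$, $K\subset K_S$, and $\dim N_t\le r$ for all $t\in\R\cup\{\infty\}$.

(ii) $\ip{b}{x}\ip{Sf}{x}=\ip{a}{x}\ip{f}{x}$ for all $x\in X$, $f\in D$.

(iii) For large $n$, the variety $Z_n$ associated with $K_n$ in Theorem \ref{finite} is a rational normal scroll of dimension $r$.

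(iv) The values of $z(x)=\ip{a}{x}/\ip{b}{x}$ at the points $x\in X\setminus W$ with $\ip{b}{x}\ne0$ are dense in $\R$.

The function $z$ may be replaced by any real M\"obius transform of it. The corresponding change of $S$ only relabels the fibres by this transform.
\end{theorem}

\begin{proof}
Apply the congruence of Theorem \ref{growth} and choose a basis by Lemma \ref{basis}. The cones $K_n$ are non-degenerate, irreducible and ROG. Put $r_n=\dim Z_n$, so that $r_n\ge1$ for $n\ge2$. By Lemma \ref{compress} the projection of $Z_{n+1}$ to $Z_n$ is dominant, so $r_n\le r_{n+1}$. By Theorems \ref{finite} and \ref{growth},
\[ (r_n+1)\frac n2\le(r_n+1)\Big(n-\frac{r_n}2\Big)=\dim L_n\le mn+(\dim W)^2. \]
Hence $r_n$ is bounded, and equals a constant $r$ for all $n\ge n_0$. Dividing the last inequality by $n$ and letting $n\to\infty$ gives $r+1\le m$. We may take $n_0\ge r+5$, and (iii) follows.

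Regard the vectors of $U_n$ as linear forms on $Z_n$. For a rational function $w$ put $U_n(w)=\{f\in U_n \,|\, wf\in U_n\}$. Lemma \ref{ruling} in the Appendix gives a ruling function $z_n$ on $Z_n$, with $\dim U_n(z_n)=n-r$. We compare $w=z_{n+1}$ with $z_n$. For $f,g\in U_{n+1}(w)$ the quadratic form $f\cdot(wg)-(wf)\cdot g$ vanishes on $Z_{n+1}$, and in particular at the point $e_{n+1}$. So the functionals $f\mapsto\ip{f}{e_{n+1}}$ and $f\mapsto\ip{wf}{e_{n+1}}$ on $U_{n+1}(w)$ are linearly dependent. Their common kernel has dimension at least $n-r$, and for $f$ in this kernel both $f$ and $wf$ lie in $U_n$. Hence $w$ is a rational function on $Z_n$ with $\dim U_n(w)\ge n-r$. By Lemma \ref{ruling} it is a real M\"obius transform of $z_n$. We may therefore use one function $z=a/b$, with $b\in U_{n_0}(z)$ and $a=zb$, for all $n\ge n_0$. As $z$ is not constant, $a$ and $b$ are independent.

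Let $\Gamma\subset H\times H$ be the closure of the space of pairs $(f,zf)$, $f\in\bigcup_nU_n(z)$. For $(f,g),(f',g')\in\Gamma$ and $x\in X$ we have by continuity
\begin{equation} \label{relations}
\ip{b}{x}\ip{g}{x}=\ip{a}{x}\ip{f}{x},\qquad\ip{f}{x}\ip{g'}{x}=\ip{g}{x}\ip{f'}{x}.
\end{equation}
By irreducibility, a product of two nonzero linear forms does not vanish on $X$. The first relation thus shows that $f=0$ implies $g=0$, and that $g=tf$ implies $f=0$. So $\Gamma$ is the graph of a closed operator $S$ without eigenvectors, and (ii) holds. The second relation says that $X\subset X_S$. Integrating it gives $K\subset K_S$. In particular $I\in K_S$, and $S$ is symmetric.

The spaces $(S-t)U_n(z)$ and $U_n(z)$ have codimension $r$ in $U_n$. They are orthogonal to $\pi_nN_t$ and $\pi_nN_\infty$, respectively. Hence $\dim\pi_nN_t\le r$ for all $n\ge n_0$ and all $t\in\R\cup\{\infty\}$. This proves (i).

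For (iv), let $J\subset\R$ be an open interval and take $n>\max(n_0,\dim W)$. The conditions $y\notin\pi_nW$ and $\ip{b}{y}\ne0$ define a nonempty Zariski open subset of $Z_n$. By Lemma \ref{ruling}(c) it contains a real point $y$ with $z(y)\in J$. By Lemma \ref{compress} there is $x\in X$ with $\pi_nx$ so close to $y$ that $x\notin W$, $\ip{b}{x}\ne0$ and $z(x)\in J$.

Finally, replacing $z$ by $(\alpha z+\beta)/(\gamma z+\delta)$ replaces each pair $(f,g)\in\Gamma$ by $(\gamma g+\delta f,\alpha g+\beta f)$. This gives the last assertion.
\end{proof}

\section{Classification of analytic systems} \label{sec:class}

From now on $H$ is an analytic system on a manifold $M$ of dimension $d$, and $K$ is its cone. A congruence amounts to replacing $k$ by $Tk$. This changes the norm of the function space to an equivalent one and leaves $V$, $P$ and $\Sigma$ unchanged. The measure $\mu$ is used only to ensure that $I\in K$, so we are free to apply the congruence of Theorem \ref{structure}.

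\subsection{The moment property}

Let $m\le d+1$ be the maximum over $p\in M$ of $\dim\spa\{k_p,\partial_1k_p,\dots,\partial_dk_p\}$. It is the maximal rank of the analytic map $(\lambda,p)\mapsto\lambda k_p$.

\begin{lemma} \label{cover}
The set $\R k(M)$ is covered by countably many Lipschitz images of compact subsets of $\R^m$.
\end{lemma}

\begin{proof}
We prove this for the image of any analytic map of rank at most $m$, by induction on the dimension of the source. We may assume the source is a connected chart. Near a point of maximal rank, the rank theorem parameterizes the image by at most $m$ variables. The other points lie in the zero set of a nonzero analytic function $\varphi$. That set is covered by the countably many analytic hypersurfaces $\{\partial^\alpha\varphi=0,\ \nabla\partial^\alpha\varphi\ne0\}$, to which the induction hypothesis applies.
\end{proof}

\begin{theorem} \label{main}
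An analytic system has the moment property if and only if there are a regular symmetric operator $S$ of finite index and a finite-dimensional subspace $W$ such that
\begin{equation} \label{sweep}
X_S\setminus W\subset\R k(M)\subset X_S.
\end{equation}
In this case $K=K_S$. Moreover, $S$ can be chosen to have index $r\le\dim M$ and to act as multiplication by a quotient of two functions in $H$.
\end{theorem}

\begin{proof}
Assume \eqref{sweep}. The second inclusion gives $(Sf)g=f(Sg)$ on $M$ for $f,g\in D$, so $K\subset K_S$. By the first inclusion and Lemma \ref{continuation}, every $Q$ with $q_Q=0$ annihilates $K_S$. Hence $K=K_S$, and the moment property follows from Theorem \ref{KS}.

Conversely, assume the moment property. The cone $K$ is irreducible, because a product of nonzero analytic functions on $M$ is nonzero. By Lemma \ref{cover}, $X$ has essential dimension at most $m$. Apply Theorem \ref{structure}. Then $a,b$ are functions on $M$, and $Sf=zf$ wherever $b\ne0$, with $z=a/b$. For each basis vector choose $t_i\in\R\cup\{\infty\}$ with $e_i\in N_{t_i}$.

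{\it Step 1: the generic fibre.} Let $M_0\subset M$ be the open dense set where $b\ne0$, $dz\ne0$, and $k$ and its first derivatives span a space of dimension $m$. In a chart put
\[ \omega_j=b\,\partial_ja-a\,\partial_jb,\qquad h_{jl}=\omega_j\,\partial_lk-\omega_l\,\partial_jk. \]
The vector fields $\omega_j\partial_l-\omega_l\partial_j$ annihilate $z$. Differentiating $Sf=zf$ along them shows that $k_p$ and all $h_{jl}(p)$ lie in $N_{z(p)}$ whenever $b(p)\ne0$. On $M_0$ these fields span the kernel of $dz$. There the vectors $k_p,h_{jl}(p)$ span a space of dimension at least $m-1\ge r$. Since $\dim N_{z(p)}\le r$, we get $m=r+1$. In particular $r\le d$, and for $p\in M_0$ these vectors span $N_{z(p)}$, which has dimension $r$.

{\it Step 2: the sequence $(t_i)$ converges.} Let $\gamma:[0,1]\to M$ be a straight segment in a chart, with $\gamma(0)\in M_0$. Among $k$ and the $h_{jl}$ choose $r$ maps which are independent at $\gamma(0)$, and call their restrictions $v_1(s),\dots,v_r(s)$. By analyticity they form a basis of $N_{z(\gamma(s))}$ for all but finitely many $s$. Near each $s_0$ the product $v_1\wedge\dots\wedge v_r$ is a power of $s-s_0$ times a nonvanishing analytic function. Hence the orthogonal projection onto their span extends to a norm continuous function on $[0,1]$. The function $z\circ\gamma$ extends to a continuous map into the circle. Let $J_\gamma$ be its image. The finitely many exceptional values of $s$ contribute only finitely many finite-dimensional fibres. So the unit vectors in $\bigcup_{t\in J_\gamma}N_t$ form a relatively compact set. As the $e_i$ are orthonormal, $t_i\in J_\gamma$ holds for only finitely many $i$.

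Suppose that $(t_i)$ has two accumulation points $\tau\ne\tau'$ on the circle. By Theorem \ref{structure}(iv) the set $z(M_0)$ is dense. Choose $p,p'\in M_0$ such that $\tau,\tau'$ separate $z(p)$ from $z(p')$. Since $M$ is connected, $p$ and $p'$ are joined by finitely many segments $\gamma$ with endpoints in $M_0$. The union of the sets $J_\gamma$ is connected and contains $z(p)$ and $z(p')$. It therefore contains a neighbourhood of $\tau$ or of $\tau'$, which is a contradiction. Thus $(t_i)$ converges. After a M\"obius change of $z$ we may assume that $t_i\to\infty$.

{\it Step 3: $S$ is regular.} Let $t\in\R$, and suppose that $f_j\in D$ are unit vectors with $(S-t)f_j\to0$. We have $\ip{f_j}{e_i}=0$ if $t_i=\infty$, and
\[ (t_i-t)\ip{f_j}{e_i}=\ip{(S-t)f_j}{e_i} \]
otherwise. Since $t_i\to\infty$, the distance from $f_j$ to the finite-dimensional space $\spa\{e_i \,|\, t_i=t\}$ tends to zero. A subsequence then converges, and its limit is an eigenvector of the closed operator $S$. This is impossible. So $S$ is regular, and its index is $r$ by Step 1.

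{\it Step 4: $K=K_S$.} The map $(\lambda,p)\mapsto(z(p),\lambda k_p)$ into $E$ has rank $m=r+1=\dim E$ at a generic point. Its image therefore contains a nonempty open set. By Lemma \ref{continuation}(a), every $Q$ with $q_Q=0$ annihilates $K_S$. Together with Theorem \ref{structure}(i) this gives $K=K_S$. Hence $X=X_S$, and \eqref{sweep} follows from the moment property.

Undoing the congruence replaces $S$ by a similar operator, which is regular of index $r$ and acts on functions in the same way. It is symmetric, because the original cone contains $I$.
\end{proof}

\subsection{Sums of squares}

To pass from $P=\Sigma$ to representing measures one needs control at infinity. We use a variant of Choquet's adapted spaces \cite{Choquet}.

\begin{definition} \label{adapted}
Let $H_0$ be the space of those $f\in H$ for which there is $g\in\Sigma$ with the following property: for every $\varepsilon>0$ we have $f^2\le\varepsilon g$ outside some compact subset of $M$. The system is {\it adapted} if $H_0^\perp$ has finite dimension.
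\end{definition}

The systems in Example \ref{models} are adapted, since for $f\in D$ we can take $g=(Sf)^2$. So is every system on $\R^d$ which contains the polynomials as a dense subspace, with $g=(1+|p|^2)f^2$.

\begin{theorem} \label{sos}
If an analytic system has the moment property, then every $q\in P$ is a sum of $\dim M+1$ squares of functions in $H$. Conversely, an adapted analytic system with $P=\Sigma$ has the moment property. Hence an adapted analytic system satisfies $P=\Sigma$ if and only if it has the form \eqref{sweep}.
\end{theorem}

\begin{proof}
Assume the moment property, and keep the normalization and the basis from the proof of Theorem \ref{main}. Let $q=q_Q\in P$. By \eqref{sweep} and Lemma \ref{continuation}(b), $Q$ is nonnegative on all real fibres. By Lemma \ref{atoms} we get $\tr(YQ)\ge0$ for invertible $Y\in K$, and hence for all $Y\in K$. Now $K$ is the dual of the cone $\{G+Q'\,|\,G\succeq0,\ q_{Q'}=0\}\subset{\cal T}$. By the bipolar theorem $Q$ lies in the closure of this cone. Note that $q_{Q'}=0$ implies $\tr Q'=0$, since $I\in K$. We obtain $G_j\succeq0$ such that $q_{G_j}\to q$ pointwise and $\tr G_j$ is bounded.

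Approximating in the trace norm, we may assume that each $G_j$ is supported on some $U_n$ with $n$ large. By Theorem \ref{structure}(iii) and Theorem \ref{finite}(c), $q_{G_j}=\sum_{l=0}^rf_{jl}^2$ with $f_{jl}\in H$. Then $\sum_l\|f_{jl}\|^2=\tr G_j$. Along a subsequence each $f_{jl}$ converges weakly, hence pointwise, to some $f_l\in H$. Thus $q=\sum_{l=0}^rf_l^2$, where $r\le\dim M$.

Now let the system be adapted, let $P=\Sigma$, and put $W=H_0^\perp$. Fix $Y\in K$. The functional $q_Q\mapsto\tr(YQ)$ is nonnegative on $P$. By the M.~Riesz extension theorem it extends to a positive functional $\Lambda$ on the space of all functions whose absolute value is bounded by an element of $\Sigma$. For a function $0\le\varphi\le1$ define $Y_\varphi$ by $\ip{Y_\varphi f}{g}=\Lambda(\varphi fg)$. Then $0\preceq Y_\varphi\preceq Y$. If $Q=\sum\lambda_if_if_i^T$ is a spectral decomposition, then
\[ \Big|\Lambda\Big(\varphi\sum_{i>n}\lambda_if_i^2\Big)\Big|\le\Lambda\Big(\sum_{i>n}|\lambda_i|f_i^2\Big)\le\|Y\|\sum_{i>n}|\lambda_i|. \]
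Hence $\tr(Y_\varphi Q)=\Lambda(\varphi q_Q)$, and $Y_\varphi\in K$.

As the point evaluations are nonzero, $\Lambda$ is defined on all continuous functions with compact support. There it is given by a Radon measure $\nu$. Choose such functions $0\le\varphi_j\uparrow1$, eventually equal to 1 on each compact set. Then
\[ Y=\int k_pk_p^T\,d\nu(p)+R,\qquad R=\lim_jY_{1-\varphi_j}\in K. \]
For $f\in H_0$ and $g$ as in Definition \ref{adapted} we get $\ip{Rf}{f}\le\varepsilon\Lambda(g)$ for all $\varepsilon>0$. So $\ran R\subset W$. Applied to $Y=xx^T$, this shows that $X\subset\R k(M)\cup W$.

It remains to show that the finite-dimensional cone $\{Y\in K \,|\, \ran Y\subset W\}$ has only extreme rays of rank 1. Suppose that $Y$ is extreme of higher rank. Choose $f,g$ with $\ip{Yf}{f}=\ip{Yg}{g}=1$ and $\ip{Yf}{g}=0$. Every $Y_\varphi$ is a multiple of $Y$, since $Y=Y_\varphi+Y_{1-\varphi}$. Hence $\Lambda(\varphi(f^2-g^2))=\Lambda(\varphi fg)=0$ for all $\varphi$. Taking indicator functions gives $\Lambda(|f^2-g^2|)=\Lambda(|fg|)=0$. But $f^2+g^2\le|f^2-g^2|+2|fg|$ and $\Lambda(f^2+g^2)=2$, a contradiction.
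\end{proof}

\begin{example}
Adaptedness cannot be omitted. Let $v_1,v_2,\dots$ be unit vectors in $\ell^2$ with $\ip{v_j}{v_1}\ge0$, which include an orthonormal basis and whose multiples are dense. On $M=(0,\infty)$ put
\[ k_p=\sum_{j\ge1}\Big(\frac{\sin\pi(p-j)}{\pi(p-j)}\Big)^2v_j. \]
This defines an analytic system with $k_j=v_j$. If $q_Q\ge0$, then $Q\succeq0$, so $P=\Sigma$. But $X(K)=\ell^2$ is not $\sigma$-compact, and the moment property fails.
\end{example}

\subsection{De Branges spaces}

We use the description of de Branges spaces by Cauchy sums, see \cite{dB} and \cite[Sections 4, 5]{BMS}. Let $t_i$ be distinct reals with $|t_i|\to\infty$, and let $c_i$ be nonzero reals with $\sum c_i^2/(1+t_i^2)<\infty$. Let $A$ be a real entire function whose zeros are the $t_i$, all simple. The functions
\begin{equation} \label{cauchy}
F(t)=A(t)\sum_i\frac{c_if_i}{t-t_i},\qquad f_i\in\R,\quad\|F\|^2=\sum_if_i^2<\infty,
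\end{equation}
are the real elements of a de Branges space without common real zeros. We call their space a {\it real de Branges space}.

\begin{theorem} \label{deBranges}
Let $H$ be an analytic system in which the evaluations at any three distinct points are linearly independent. Then $H$ has the moment property if and only if there are a homeomorphism $\zeta:M\to\R$, a nowhere vanishing function $w$ on $M$, and a real de Branges space ${\cal B}$ such that $F\mapsto w\cdot(F\circ\zeta)$ is an isometry of ${\cal B}$ onto $H$. If $H$ is adapted, then this is also equivalent to $P=\Sigma$.
\end{theorem}

\begin{proof}
Given ${\cal B}$, let $S$ be the restriction of the diagonal operator $(f_i)\mapsto(t_if_i)$ to the vectors in its domain with $\sum c_if_i=0$. This is a closed restriction, of codimension 1, of a self-adjoint operator with discrete spectrum, and it has no eigenvectors. So it is regular of index 1. The fibre $N_t$ is spanned by the evaluation of \eqref{cauchy} at $t$. Thus \eqref{sweep} holds with $W=N_\infty$.

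Conversely, assume \eqref{sweep}. Some real fibre is not contained in $W$. If its dimension were at least 2, it would contain dependent evaluations at three distinct points. So $r=1$. A vector in two different fibres is orthogonal to $D$ and to $\ran S$, and hence lies in all fibres. It must be zero, because the real fibres are lines with dense span. Thus each $k_p$ lies in exactly one fibre $N_{\zeta(p)}$. The map $\zeta:M\to\R\cup\{\infty\}$ is injective by the independence of evaluations. It is continuous, since near $p$ it equals $Sf/f$ for any $f\in D$ with $(f(p),Sf(p))\ne0$. Hence $d=1$, and $\zeta$ is a homeomorphism onto an open set.

Let $(x_i)$ be any orthonormal basis with $x_i\in N_{t_i}$, $t_i\in\R$. One exists by Lemma \ref{atoms}. The $t_i$ are distinct, and $|t_i|\to\infty$ by compactness of the unit vectors over bounded intervals. If $\zeta(p)=\infty$, then the $x_i$ would converge up to sign to $k_p/\|k_p\|$, which is absurd. So $\zeta(M)$ is a connected subset of $\R$. It is dense by \eqref{sweep} and Lemma \ref{continuation}(b), and therefore equals $\R$.

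Fix a real $s\notin\{t_i\}$ and a nonzero $y\in N_s$, and put $c_i=(s-t_i)\ip{y}{x_i}$. Then $\sum c_i^2/(1+t_i^2)<\infty$. For real $t\notin\{t_i\}$ the vector $y(t)=\sum c_ix_i/(t-t_i)$ satisfies
\[ \ip{y(t)}{(S-t)f}=-\sum_ic_i\ip{x_i}{f}=\ip{y}{(S-s)f}=0,\qquad f\in D. \]
So it spans $N_t$. No $c_i$ vanishes, because $\Pi_t$ is continuous at $t_i$. Hence $A(t)y(t)$ extends to a generator of $N_t$ for every real $t$. The vector $k_p$ is a nonzero multiple of this generator at $t=\zeta(p)$, and we call the factor $w(p)$. This gives the isometry. The last claim is Theorem \ref{sos}.
\end{proof}

\begin{corollary} \label{nogo}
Let $H$ be an analytic system on a manifold of dimension at least 2, with independent evaluations at any three distinct points. Then some $Y\in K$ has no representing measure on $M$. If $H$ is adapted, then some nonnegative function in $V$ is not a sum of squares. \qed
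\end{corollary}

\subsection{Band-limited functions}

As an illustration we treat spectra with no assumption on their shape.

\begin{corollary}
Let $\Omega=-\Omega\subset\R^d$ be a bounded measurable set of positive measure. Let $H$ be the space of real functions in $L^2(\R^d)$ with spectrum in $\Omega$. Then $P=\Sigma$ if and only if $d=1$ and $\Omega$ is an interval up to a null set.
\end{corollary}

\begin{proof}
The space $H$ is an analytic system with $k_p=\kappa(\cdot-p)$, where $\hat\kappa$ is the indicator function $1_\Omega$. Distinct exponentials are independent on $\Omega$, and hence so are the evaluations. Tile $\R^d$ by congruent cubes with centres $p_j$, so small that $\kappa(\cdot-p_j)\ge\kappa(0)/2>0$ on the $j$-th cube. For $f\in H$ the maxima $s_j$ of $f^2$ on the cubes are summable, by the Plancherel--P\'olya inequality. Choose summable $\sigma_j>0$ with $s_j/\sigma_j\to0$. The function $g=\sum\sigma_j\kappa(\cdot-p_j)^2$ shows that $f\in H_0$. So $H$ is adapted, and Theorem \ref{deBranges} applies.

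For an interval, the sampling series has the form \eqref{cauchy}. Conversely, let $P=\Sigma$. Then $d=1$, and there is an orthonormal basis of normalized kernels. Let $\kappa(\cdot-\alpha)$ and $\kappa(\cdot-\beta)$ be two of these kernels. By \eqref{cauchy} there is a constant $c\ne0$ with
\begin{equation} \label{quotient}
(\zeta(p)-\zeta(\alpha))\,\kappa(p-\alpha)=c\,(\zeta(p)-\zeta(\beta))\,\kappa(p-\beta).
\end{equation}
So the quotient of the two kernels is a M\"obius transform of $\zeta$. The proof of Theorem \ref{deBranges} applies to every translate of the basis, with the same $\zeta$. Hence $\zeta(\cdot+s)$ is a M\"obius transform of $\zeta$ for each $s$. For $s\ne0$ this transform maps $\R$ onto $\R$ without fixed points, so it is a translation. Thus $\zeta$ is affine, and we may assume that $\zeta(p)=p$.

The Fourier transform of \eqref{quotient} reads $(e^{-i\alpha\xi}-ce^{-i\beta\xi})1_\Omega'=0$. So the distribution $1_\Omega'$ has finite support. Up to a null set, $\Omega$ is a finite union of intervals with disjoint closures. For $f\in D$ the function $\hat f$ is absolutely continuous and vanishes outside $\Omega$. Hence $\widehat{Sf}=i\hat f'$ has integral zero over each of the intervals. Their number is then at most the index of $S$, which is 1.
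\end{proof}

\section{Conclusions and open questions} \label{sec:concl}

In finite dimension the irreducible ROG cones, apart from the full matrix cones, come from quadrics, from the Veronese surface and from scrolls. For analytic systems only the scrolls persist in infinite dimension (Theorem \ref{main}). Within this class, symmetric operators of finite index account for all systems with the moment property, and for all adapted systems with $P=\Sigma$.

We have not classified all ROG cones of operators. Theorem \ref{structure} assumes that $X(K)$ is irreducible and has finite essential dimension. Without analyticity it gives only a necessary condition. It would be interesting to describe the reducible cones, and those for which $X(K)$ has infinite dimension, such as ${\cal S}_+$ itself. We have also not treated analytic function spaces whose cone contains no invertible operator.

Finally, our spaces are real. For complex spaces and sums of squared moduli, one may ask whether independence of the point evaluations again singles out the de Branges spaces.

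\appendix

\section{The ruling of a rational normal scroll}

This appendix supplies the facts on scrolls used in Theorem \ref{structure}. They are classical over $\C$, see \cite{EH}, and we prove them in the real form we need.

\begin{lemma} \label{ruling}
Let $Z\subset\C P^{n-1}$ be a real variety with Zariski dense real points which is a rational normal scroll of dimension $r\le n-5$, possibly a cone. Let $U$ be the space of real linear forms, and put $U(w)=\{f\in U \,|\, wf\in U\}$ for a rational function $w$ on $Z$. There is a nonconstant real rational function $z$ on $Z$, called a {\rm ruling function}, with the following properties.

(a) $\dim U(z)=n-r$.

(b) Every nonconstant real rational function $w$ with $\dim U(w)\ge n-r$ is a real M\"obius transform of $z$.

(c) For every open interval $J\subset\R$, the real points of $Z$ annihilated by $(z-s)U(z)$ for some $s\in J$ are Zariski dense in $Z$.

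Every real M\"obius transform of $z$ has the same properties.
\end{lemma}

\begin{proof}
Over $\C$ the affine cone of $Z$ has a birational parameterization by $(t,u_1,\dots,u_r)$ in which
\[ U_\C=\bigoplus_{j=1}^ru_j\,\C[t]_{\le a_j},\qquad a_j\ge0,\quad\sum_ja_j=n-r. \]
Thus $\dim U_\C(t)=n-r$. A M\"obius change of $t$, combined with a rescaling of the $u_j$, preserves this normal form.

Let $w$ be a nonconstant complex rational function with $\dim U_\C(w)\ge n-r$. Write $w=\alpha/\beta$ with coprime $\alpha,\beta\in\C[t,u]$, homogeneous of equal degree in $u$. Every $f\in U_\C(w)$ has the form $f=\beta h$, with $wf=\alpha h$, for a polynomial $h$. So the degree in $u$ is 0 or 1.

Suppose it is 1. Then the $h$ are polynomials in $t$, and one of them has degree at least $n-r-1$. Being coprime, $\alpha$ and $\beta$ together involve at least two of the $u_j$. Hence two of the $a_j$ are at least $n-r-1$. This gives $n-r\le2$, a contradiction. So $\alpha,\beta\in\C[t]$. Let $\delta\ge1$ be the larger of their degrees. Then $\dim U_\C(w)=\sum_j\max(a_j-\delta+1,0)$, which forces $\delta=1$. Thus $w$ is a M\"obius transform of $t$.

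The function $t$ takes infinitely many values at real points of $Z$. Choose a M\"obius transform $z$ of $t$ for which three of these values become real. By the preceding argument the conjugate function $\bar z$ is a M\"obius transform of $z$. This transform fixes three points, so $\bar z=z$. Claims (a) and (b) follow.

For (c) we may assume that $t=z$. For real $s$ the annihilator of $(z-s)U_\C(z)$ is the linear space with parameters $(s,u)$, $u\in\C^r$. It lies in the cone of $Z$ and is defined over $\R$, so its real points are Zariski dense in it. Any infinite family of these spaces is Zariski dense in $Z$. This proves (c). The same arguments apply to any real M\"obius transform of $z$.
\end{proof}

\end{document}
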